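# NP-Hardness of Throughput Prediction in State Dependent Attempt Rate Models of Single Cell WLANs with General Attempt Probabilities, Unequal Arrival Rates and Unequal Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the State Dependent Attempt Rate (SDAR) model of a single cell WLAN, $M$ queues interact through one integer: when $n$ of them are non-empty, each of these attempts with probability $\beta_n$. For equal arrival rates and equal finite buffers, Panda and Kumar gave a fast approximate solution method that takes the $\beta_n$'s as given parameters. We prove a lower bound on its extensions to unequal arrival rates and unequal buffers. *If the $\beta_n$'s and the arrival rates are inputs written in binary, and the buffer sizes are written in unary, then it is NP-hard to distinguish a channel utilization of at least $1-2^{-M}$ from one of at most $2^{-M}$.* This holds even when $\beta_n$ decreases with $n$. Approximating the throughput within any constant factor remains NP-hard when the $\beta_n$'s must lie within a fixed, arbitrarily small distance of Bianchi's values. The proof shows that queues coupled only through their number can evaluate a Boolean formula while they drain. The hard instances have exponentially separated arrival rates, and Bianchi's exact values are not covered.

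## 1. Introduction

The nodes of an IEEE 802.11 Wireless Local Area Network (WLAN) share their channel by random backoff. In a *single cell*, all nodes hear one another, and a transmission succeeds only if it is the only one. If every node always has a packet, Bianchi's fixed point analysis [2, 10] predicts the attempt probability and the throughput at little cost. Otherwise the set of contenders changes with time, and the queues have to be studied jointly.

Panda and Kumar [14] studied these queues under the **State Dependent Attempt Rate** (SDAR) approximation, in which the attempt probability depends only on the number of non-empty nodes. The resulting Markov chain has exponentially many states. For equal arrival rates and a common buffer size $K$, they replaced it by a chain with $(K+1)M$ states and solved this chain iteratively. They treated unequal arrival rates only by simulation.

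It is natural to hope for an efficient method for dissimilar nodes as well. The model has no routing, no interference graph and no scheduling decisions. All non-empty queues are served at the same rate, and no node can tell *which* other nodes are non-empty. We show that, for general attempt probabilities, no efficient method can guarantee any useful accuracy unless P = NP.

### 1.1. Literature Survey

The SDAR approximation was proposed by Kuriakose et al. [11]. The state space reduction in [14] rests on a conditional independence approximation of Sykas et al. [17], which Garetto and Chiasserini [7] had applied to 802.11. Its accuracy is supported in [14] by simulation, without an error bound.

Rigorous work on related models has concentrated on stability. Borst et al. [4] express stability conditions for monotonically coupled queues through the stationary distributions of partially saturated systems. Bordenave et al. [3] give a stability condition for slotted ALOHA that becomes exact for many nodes. Cano and Malone [5] show that a random access network can remain uncongested for a very long time before it saturates. Our instances also have two long-lived regimes.

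The closest lower bounds concern models with much more structure. Louth et al. [12] proved that blocking probabilities in loss networks are #P-complete to compute, and hard to approximate unless RP = NP. Gamarnik [6] proved undecidability results for the stationary probabilities of random walks whose transitions depend on *which* coordinates are zero. Control is also known to be hard, for queueing networks [15] and for wireless networks with general interference [16]. These results encode an instance in routes, a graph or the transition rules of individual queues. A single cell offers none of these, and we know of no earlier hardness result for queues coupled only through their number.

We borrow two ideas. Computing minima and maxima as the first and the last of several delayed signals is known as race logic [13]. Magnifying a rare event by a long holding time is a standard device for Markov chains.

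### 1.2. Preview of Contributions

In all our results, the service parameters are part of the input, and both the arrival rates and the buffer sizes may differ between nodes.

- From a Boolean formula we construct a continuous time system of queues coupled only through their number. In steady state it is almost always empty if the formula is satisfiable, and almost always full otherwise (Theorem 3.1).

- For the SDAR model with decreasing $\beta_n$'s, it is NP-hard to distinguish an almost perfect channel from one on which almost every attempt collides (Theorem 5.1). The buffers have polynomial size, so the bound applies to methods whose cost is polynomial in the buffer sizes.

- Multiplicative approximation of the throughput is NP-hard within any fixed positive distance of the 802.11 attempt probabilities (Theorem 5.2).

- If one node has an infinite buffer and the others have finite buffers, deciding stability is NP-hard (Corollary 5.1).

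### 1.3. Outline of the Paper

Section 2 specifies the model and the computational problem. Section 3 introduces the continuous time system, and Section 4 constructs its hard instances. Section 5 embeds them in a single cell WLAN. Section 6 concludes. The proofs are in the appendices.

## 2. Network Model and Assumptions

We use the finite buffer model of [14], with the following features.

- There are $M$ nodes. Node $i$ receives a Poisson stream of rate $\lambda_i>0$ and stores at most $K_i$ packets. The streams are independent.

- Time consists of channel slots. If $n$ nodes are non-empty when a slot begins, each of them attempts independently with probability $\beta_n\in(0,1)$.

- A slot with no attempt, one attempt or several attempts lasts $\sigma$, $L_{succ}$ or $L_{coll}$, respectively. These are fixed rationals with $0<\sigma\le L_{coll}\le L_{succ}$. A lone attempt removes one packet.

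- At the end of a slot, the departure is subtracted, the arrivals are added, and queue $i$ is truncated at $K_i$.

Let $\ell_n$ be the mean duration of a slot with $n$ non-empty nodes. Each of these nodes is then served at the rate
$$\theta_n=\beta_n(1-\beta_n)^{n-1}/\ell_n .$$
Write $n(x)$ for the number of non-empty queues in a state $x$. Let $\nu$ be the stationary distribution at slot boundaries, and let $\hat\nu(x)\propto\nu(x)\ell_{n(x)}$ be its time-weighted version. The throughput, the attempt rate and the collision probability are
$$\Theta=\sum_x\hat\nu(x)\,n(x)\theta_{n(x)},\qquad
\mathcal A=\sum_x\hat\nu(x)\,\frac{n(x)\beta_{n(x)}}{\ell_{n(x)}},\qquad
\gamma=1-\frac{\Theta}{\mathcal A}.$$
The *utilization* $\Theta L_{succ}$ is the fraction of time occupied by successful slots.

An *instance* lists the $\beta_n$'s and the $\lambda_i$'s as rationals in binary, and the $K_i$'s in unary.

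## 3. A Coupled Queue Model in Continuous Time

A *count-coupled system* has $m$ queues, with arrival rates $a_i>0$, buffer sizes $K_i$ and service rates $\mu_1,\dots,\mu_m>0$. Its state $X$ is a continuous time Markov chain with transitions
$$x\to x+e_i\ \text{ at rate } a_i\quad(x_i<K_i),\qquad
x\to x-e_i\ \text{ at rate } \mu_{n(x)}\quad(x_i>0).$$
We call $n(x)$ the *level*. We denote the stationary distribution by $\pi$, the empty state by $\mathbf 0$, and the state with all buffers full by $\mathbf F$.

**Theorem 3.1.** *From a 3-CNF formula $\phi$ one can construct, in polynomial time, a count-coupled system with $m$ queues and buffer sizes at most $2m^{12}$, such that*

1. *if $\phi$ is satisfiable, then $\pi(\mathbf 0)\ge 1-2^{-m^2/2}$;*
2. *if $\phi$ is unsatisfiable, then $\pi(\mathbf F)\ge 1-2^{-m^2/2}$.*

*Proof:* The construction is in Section 4. See Appendix D. ∎

*Remarks 3.1.* Satisfiability of 3-CNF formulas is NP-complete [8], so the two cases are NP-hard to distinguish. Unequal arrival rates alone do not cause this. With unit buffers the chain is reversible, with
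$$\pi(x)\propto\frac{\prod_i a_i^{x_i}}{\mu_1\cdots\mu_{n(x)}},$$
and the normalizing constant can be computed in polynomial time from the elementary symmetric polynomials of the $a_i$'s. Longer buffers matter because they let a queue remember *when* something happened.

## 4. Reduction from Satisfiability

A queue whose arrival rate far exceeds its service rate stays full. If the level falls and service becomes much faster than its arrivals, it empties after a delay set by its buffer size. This lowers the level again and can start other queues. We arrange these delays so that, although the level does not identify the queue that has just emptied, the time of the event does.

### 4.1. Queues and Rounds

Let $\phi$ have $v$ variables and $c$ clauses of three literals each, and put $w=3v+4c$. There is one *trigger* queue, and there are two *checker* queues. The other queues are called *inputs*, *wires* and *ballast*. They are grouped into $J=3v+c+2$ *rounds*, numbered in the order of Table 1. Each wire has an earlier round as its *source*. The *output* of a round is the first or the last emptying of one of its queues.

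**Table 1.** The rounds.

| Rounds | Queues in each round | Output |
|---|---|---|
| One per literal | One input | Its emptying |
| One per variable $u$ | Two wires, from the rounds of $u$ and $\bar u$ | First |
| One per clause | Three wires, from the rounds of its literals | Last |
| Round $U=J-1$ | One wire from each variable round | Last |
| Round $V=J$ | One wire from each clause round, and $w+1$ ballast queues | First |

There are $w$ wires and $m=2v+2w+4$ queues in all. The trigger, the inputs and the ballast queues are called *slow*. By repeating clauses, we assume throughout that $m$ exceeds a sufficiently large constant.

Suppose that the queues empty in the order trigger, round 1, round 2, and so on. Let $r(j)$ be the level just after the output of round $j$. In particular,
$$n^*:=r(U)=w+c+3 .$$
The *release level* $r_i$ is $m-1$ for a slow queue, $r(j)$ for a wire with source $j$, and $n^*$ for a checker. Every queue other than a checker has $r_i>n^*$.

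### 4.2. Buffer Sizes and Rates

Define
$$\Delta=m^6,\qquad R=m^8,\qquad t_j=m^{12}+jR,\qquad \epsilon=4^{-m^2},\qquad \delta=\epsilon^{m^{15}}.$$
The buffer sizes are as follows:

- $1$ for the trigger;
- $t_j$ for an input or ballast queue in round $j$;
- $t_j-t_{j'}$ for a wire in round $j$ with source $j'$;
- $R+\Delta$ for each checker.

The checkers have $a_i=1$, and all other queues have $a_i=\epsilon^{2r_i+1}$. Thus $2\le\sum_i a_i\le3$. The service rates are
$$\mu_n=\begin{cases}
2^{m^2}/\delta, & n=1,\\
1/2, & 2\le n<n^*,\\
1/\epsilon, & n=n^*,\\
\epsilon^{2n}, & n^*<n<m,\\
\delta, & n=m.
\end{cases}$$
All these numbers have polynomially many bits, and all rates lie in $[\delta,\mu_1]$.

For the rest of this section, and in Appendices A–C, we divide all rates in a state $x\ne\mathbf 0$ by $\mu_{n(x)}$. This time change preserves hitting probabilities. Every non-empty queue now loses packets at rate 1, and queue $i$ has arrival rate $a_i/\mu_n$. For a queue other than a checker,
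$$a_i/\mu_n\ge 1/\epsilon\quad(n>r_i),\qquad a_i/\mu_n\le\epsilon\quad(1\le n\le r_i).\tag{1}$$
For a checker,
$$a_i/\mu_n\ge1/\epsilon\quad(n>n^*),\qquad a_i/\mu_{n^*}=\epsilon,\qquad a_i/\mu_n=2\quad(2\le n<n^*).\tag{2}$$
We say that queue $i$ is *held* at levels above $r_i$.

### 4.3. Approximating the Drain by an Ideal Process

The *ideal process* $Y$ starts with the trigger empty and all other queues full, and stops at $\mathbf 0$. It obeys three rules.

1. Each queue $i$ other than the trigger stays full until the level first equals $r_i$. It is then *released*.
2. At its release, a queue starts its own independent Poisson clock of rate 1. Each tick removes a packet, if there is one.
3. The only arrivals are to the checkers, at rate $1/\mu_n$ each, at levels $1\le n<n^*$. They are obtained by thinning Poisson processes of rate 2 that are independent of the clocks.

A *blip* of $X$ is a departure from a full held queue, followed at the next jump by an arrival to the same queue.

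**Lemma 4.1.** *Start $X$ and $Y$ in the initial state of $Y$. They can be coupled so that, with probability at least $1-6m^{14}\epsilon$, the path of $X$ with its blips cut out agrees with that of $Y$ until $Y$ stops or time $2m^{12}$ is reached.*

*Proof:* See Appendix A. ∎

Let $K_i+\xi_i$ be the time from the release of queue $i$ to the $K_i$-th tick of its clock. The $\xi_i$'s are independent centered gamma variables. We define *offsets* recursively over the rounds. An input or ballast queue has offset $o_i=\xi_i$. A wire with source $j$ has offset $o_i=y_j+\xi_i$. Here $y_j$ is the smallest offset in round $j$ if its output is the first emptying, and the largest otherwise.

**Lemma 4.2.** *If all offsets lie in $(-R/2,R/2)$, then in $Y$ each queue $i$ of round $j$ empties at time $t_j+o_i$, and the checkers are released at time $t_U+y_U$.*

*Proof:* See Appendix A. ∎

The inputs fluctuate on the scale $\Delta$, and the wires fluctuate much less. Ignoring the wire noise and the ballast, we have
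$$y_U\approx\max_{u}\min(\xi_u,\xi_{\bar u}),\qquad y_V\approx\min_{\text{clauses }C}\ \max_{l\in C}\xi_l ,$$
where $\xi_l$ belongs to the input of literal $l$. The checkers drain freely only between the outputs of rounds $U$ and $V$. This interval has length $R+y_V-y_U$, and they need about $R+\Delta$. The second expression above can exceed the first only if $\phi$ is satisfiable.

### 4.4. Passage Probabilities

In steady state, the system can make many partial excursions for each visit to $\mathbf F$. These excursions refill some wires and start meaningless computations. The ballast makes them harmless: level $n^*$ cannot be occupied unless a slow queue is non-empty, and slow queues are held only at level $m$.

To make this precise, let $z$ be the total content of the slow queues, and let $b_1,b_2$ be the contents of the checkers. Put
$$\Psi(x)=(2/3)^{b_1}+(2/3)^{b_2},\qquad \Phi(x)=4^z\,\Psi(x).$$

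**Lemma 4.3.** *From any state $x$, the probability that $X$ reaches $\mathbf 0$ before $\mathbf F$ is at most $\Phi(x)+3m^{14}\epsilon$. If $n(x)=m$, it is at most $2m^{14}\epsilon$.*

*Proof:* See Appendix B. ∎

Let $p_F$ be the probability that $X$, on leaving $\mathbf F$, reaches $\mathbf 0$ before it returns to $\mathbf F$.

**Lemma 4.4.** *If $\phi$ is satisfiable, then $p_F\ge m^{-8m}$. Otherwise, $p_F\le m^{15}\epsilon$.*

*Proof:* See Appendix C. ∎

These bounds lie on opposite sides of $2^{-m^2}$. The rates $\mu_1$ and $\mu_m$ were chosen so that $\pi(\mathbf 0)/\pi(\mathbf F)$ is of order $m2^{m^2}p_F$, which leads to Theorem 3.1.

## 5. The Single Cell WLAN

### 5.1. Embedding the Coupled Queues

Take the system of Section 4, a small rational $\eta>0$ and an integer $d\ge1$. Form a cell with $M=m+d$ nodes. The first $m$ nodes have buffer sizes $K_i$ and arrival rates $\eta a_i$. The remaining $d$ *background* nodes have unit buffers and arrival rate $1/(\eta\sigma)$. Suppose that the attempt probabilities satisfy
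$$|\theta_{d+n}-\eta\mu_n|\le\eta^2,\qquad 1\le n\le m.\tag{3}$$
Let $\psi$ be the $\hat\nu$-probability that the non-empty nodes are exactly the background nodes.

**Lemma 5.1.** *There is a polynomial $P$ such that, if $\eta\le2^{-P(m)}$, $d\le1/\eta$ and (3) holds, then*
$$|\psi-\pi(\mathbf 0)|\le\epsilon,\qquad 0\le\Theta-\psi\,d\,\theta_d\le 3M\eta\mu_1 .$$
*The same holds if the background nodes are saturated.*

*Proof:* See Appendix E. ∎

### 5.2. Prediction of Performance Measures

**Theorem 5.1.** *For instances of the model of Section 2, even with $\beta_1>\beta_2>\dots>\beta_M$, it is NP-hard to distinguish between*

1. *$\Theta L_{succ}\ge1-2^{-M}$ and $\gamma\le2^{-M}$;*
2. *$\Theta L_{succ}\le2^{-M}$ and $\gamma\ge1-2^{-M}$.*

*Proof:* See Appendix F. ∎

*Remarks 5.1.* Always answering $1/2$ predicts the utilization and the collision probability with additive error at most $1/2$. Unless P = NP, no polynomial time method guarantees a smaller constant for either. Unless NP ⊆ BPP, the same is true of randomized methods, including accelerated simulation.

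The attempt probabilities used in Theorem 5.1 are close to 1. The next result allows realistic ones.

**Theorem 5.2.** *Fix a sequence $\beta_n^0\in(0,1)$ with a limit in $(0,1)$, and fix $\kappa>0$. There is a constant $\alpha>0$ such that approximating $\Theta$ within a factor $2^{M^\alpha}$ is NP-hard on instances with $|\beta_n-\beta_n^0|\le\kappa$ for all $n\le M$.*

*Proof:* See Appendix F. ∎

*Remarks 5.2.* Bianchi's values satisfy $\beta_n^0=G(\gamma_n)$ and $\gamma_n=1-(1-\beta_n^0)^{n-1}$. For the bounded contention windows of 802.11, $G$ is a continuous map from $[0,1]$ into $(0,1)$. Hence $\gamma_n\to1$ and $\beta_n^0\to G(1)$, so the theorem applies. Its instances are heavily loaded, and their throughput is small whether or not the formula is satisfiable. The theorem concerns relative error.

### 5.3. Stability

**Corollary 5.1.** *Fix a rational $\rho\in(0,1)$. Consider instances in which one node has an infinite buffer and arrival rate $\rho/L_{succ}$, and all other nodes have finite buffers. Deciding whether the queue length chain is positive recurrent is NP-hard, even with decreasing $\beta_n$'s.*

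*Proof:* See Appendix F. ∎

*Remarks 5.3.* The sufficient condition for stability in [14] concerns cells in which all buffers are infinite. Our construction needs finite buffers, and it does not settle the complexity of that case.

## 6. Conclusion

Coupling through the number of non-empty queues is enough to make steady state prediction NP-hard, with almost the largest possible additive gap. Unless P = NP, an efficient SDAR solver with guaranteed accuracy must therefore restrict the traffic, the buffers or the attempt probabilities. Approximate agreement with the 802.11 attempt probabilities does not suffice for a relative error guarantee.

We have not settled the cases of equal buffers, polynomially related arrival rates, non-increasing service rates, or Bianchi's exact values. The monotone case is close to our construction, since $\mu_1,\dots,\mu_m$ becomes non-increasing when the single entry $\mu_{n^*}$ is deleted.

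## Appendix A. Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* The level of $Y$ can only decrease, in unit steps, until it reaches $n^*$. Both checkers are non-empty at that moment, and no other queue ever receives a packet. The level therefore never exceeds $n^*$ again.

Thus, in every state visited by $Y$, the unreleased queues are full and held, and the level is at most $r_i$ for every released queue $i$. Each transition of $Y$ has the same rate in $X$. By (1) and (2), $X$ has two further kinds of transitions.

- Arrivals omitted from $Y$ have total rate at most $m\epsilon$.

- Departures from held queues have total rate at most $m$. They occur only above level $n^*$, and they do not change the level, because these queues have buffer sizes at least 2. After such a departure, the refill has rate at least $1/\epsilon$, while all other transitions together have rate at most $2m$. The departure therefore fails to start a blip with probability at most $2m\epsilon$.

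Run the processes together, pausing $Y$ during blips, until an omitted arrival or a failed blip occurs. Such events have rate at most $3m^2\epsilon$ in the time of $Y$. Multiplying by $2m^{12}$ gives the bound. ∎

*Proof of Lemma 4.2.* Consider the schedule in which each queue $i$ of round $j$ empties at time $t_j+o_i$. By assumption, the rounds occupy disjoint intervals in their prescribed order. Under this schedule, level $r(j)$ is first reached at time $t_j+y_j$, for every $j\le U$.

An input or ballast queue in round $j$ is released at time 0, and its $K_i$-th tick occurs at $t_j+\xi_i=t_j+o_i$. A wire in round $j$ with source $j'$ has its $K_i$-th tick at
$$(t_{j'}+y_{j'})+(t_j-t_{j'})+\xi_i=t_j+o_i .$$
The checkers stay full until the last release, so they do not affect these times. The schedule thus obeys the rules of $Y$. Given the clocks, these rules determine the releases and these emptyings uniquely, one event after another. Hence $Y$ follows the schedule. ∎

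## Appendix B. Proof of Lemma 4.3

At level $m$ all queues are held. In any state of this level other than $\mathbf F$, the next jump is a departure with probability at most $m\epsilon$. At most $2m^{13}$ consecutive arrivals lead to $\mathbf F$. This proves the second assertion.

For the first assertion, let $\zeta$ be the first time at which the level is $m$ or a checker is empty. Before $\zeta$, the level lies between 2 and $m-1$. Consider one term $g=4^z(2/3)^b$ of $\Phi$. Its drift has the following contributions.

- A departure from the checker contributes $g/2$.
- Arrivals to the slow queues contribute at most $3m\epsilon g\le g/6$.
- If $z\ge1$, departures from the slow queues contribute at most $-3g/4$, and arrivals to the checker contribute at most 0.
- If $z=0$, the level is at most $w+2<n^*$. By (2), arrivals to the checker then contribute $-2g/3$, unless the checker is full.

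The drift of $g$ is therefore non-positive unless $z=0$ and $b=R+\Delta$. In that case it is at most $(2/3)^R$. Since $\Phi\ge1$ whenever a checker is empty, Dynkin's formula gives
$$P_x(\text{a checker is empty at }\zeta)\le\Phi(x)+2(2/3)^R\,\mathsf E_x\zeta .\tag{4}$$

At levels $2,\dots,m-1$, the original transition rates lie in $[\epsilon^{2m},1/\epsilon]$. An arrival to a specified empty queue is thus the next jump with probability at least $\epsilon^{2m+1}/(2m)\ge\epsilon^{3m}$. From any state, $\zeta$ consequently occurs within $m$ jumps with probability at least $\epsilon^{3m^2}$. Mean holding times are at most 1, so
$$\mathsf E_x\zeta\le m\,4^{3m^4}.$$
As $R=m^8$, the last term of (4) is at most $\epsilon$. If no checker is empty at $\zeta$, then the level is $m$, and the second assertion applies. ∎

## Appendix C. Proof of Lemma 4.4

Let $S_k$ be a sum of $k$ independent unit exponentials, and let $f_k$ be its density. We use the estimates
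$$P(|S_k-k|\ge s)\le2e^{-s^2/(4k)}\qquad(0\le s\le k),\tag{5}$$
$$f_k(k+s)\ge\frac1{61\sqrt k}\qquad(0\le s\le2\sqrt k).\tag{6}$$
The first is the Chernoff bound. For the second, write $f_k(k+s)=f_k(k)(1+s/k)^{k-1}e^{-s}$. Then use $f_k(k)\ge1/(e\sqrt k)$, together with $(1+s/k)^ke^{-s}\ge e^{-s^2/(2k)}$ and $1+s/k\le3$.

The first jump from $\mathbf F$ empties the trigger with probability $1/m$, and $X$ is then in the initial state of $Y$. Any other first jump leaves the level at $m$.

### C.1. When the Formula is Satisfiable

Fix a satisfying assignment. Consider the event on which

- $\xi_i\in[\Delta,\Delta+1]$ for the ballast and for the inputs of true literals;
- $\xi_i\in[0,1]$ for the other inputs, the wires and the checkers.

Inputs and ballast queues have $K_i\ge\Delta^2$, and all buffers are at most $2m^{12}$. By (6), each condition has probability at least $m^{-7}$. The event therefore has probability at least $m^{-7m}$.

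On this event, every variable round has $y_j\in[0,2]$, because one of its two literals is false. Hence $y_U\in[0,3]$. Every clause round has $y_j\in[\Delta,\Delta+2]$, because it has a true literal. Hence all offsets in round $V$ lie in $[\Delta,\Delta+3]$.

By Lemma 4.2, all queues of round $V$ empty during the interval
$$I=[t_V+\Delta,\ t_V+\Delta+4].$$
The $K_i$-th tick of a checker occurs at $t_U+y_U+R+\Delta+\xi_i$, which also lies in $I$.

From the release of the checkers until $I$ begins, the level is $n^*$ and there are no arrivals. Given all the clocks, there are no arrivals during $I$ with probability at least $e^{-16}$. In that case $Y$ reaches $\mathbf 0$ during $I$, before time $2m^{12}$. Lemma 4.1 now gives
$$p_F\ge\frac1m\left(e^{-16}m^{-7m}-6m^{14}\epsilon\right)\ge m^{-8m}.$$

### C.2. When the Formula is Unsatisfiable

For all real values of the $\xi_l$'s,
$$\min_C\max_{l\in C}\xi_l\ \le\ s^*:=\max_u\min(\xi_u,\xi_{\bar u}).\tag{7}$$
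Indeed, the literals with $\xi_l>s^*$ contain no complementary pair, so some assignment makes all of them true. A clause violated by that assignment contains none of them.

Let $\mathcal E$ be the event on which

1. $|\xi_i|\le R/4$ for every input and ballast queue;
2. $|\xi_i|\le\Delta/16$ for every wire;
3. for each checker, tick number $R+\Delta/2$ occurs more than $R+\Delta/4$ after its release.

The wires have buffer sizes between $m^8$ and $m^9$. Thus (5) gives
$$P(\mathcal E^c)\le2m\,e^{-m^3/1024}\le\epsilon .$$

On $\mathcal E$, all offsets have absolute value at most $R/4+\Delta/8<R/2$, so Lemma 4.2 applies. Each input reaches rounds $U$ and $V$ through two wires, and the ballast can only lower $y_V$. By (7),
$$y_U\ge s^*-\Delta/8,\qquad y_V\le s^*+\Delta/8 .$$
The first emptying in round $V$, at time $\tau=t_V+y_V$, therefore occurs at most $R+\Delta/4$ after the release of the checkers. By condition 3, each checker still has at least $\Delta/2$ packets at time $\tau$.

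After $\tau$, the level of $Y$ stays below $n^*$. Let $\tau'$ be the first time at which a checker is empty or all the other queues are empty. On $\mathcal E$ we have $\tau\le\tau'\le\tau+R\le2m^{12}$.

Condition on the clocks of all queues other than the checkers, and on the history up to $\tau$. Between $\tau$ and $\tau'$, each checker has departure rate 1 and, unless it is full, arrival rate 2. As in Appendix B, the drift of $\Psi$ is at most $(2/3)^R$. Hence
$$\mathsf E\big[\Psi(Y_{\tau'});\mathcal E\big]\le2(2/3)^{\Delta/2}+R(2/3)^R\le\epsilon .$$

At time $\tau'$, either $\Psi\ge1$, or $z=0$ and $\Phi=\Psi$. In both cases, by Lemma 4.3, the chain $X$ started from this state reaches $\mathbf 0$ before $\mathbf F$ with probability at most $\Psi+3m^{14}\epsilon$.

We combine this with Lemma 4.1 and the strong Markov property. After a first jump that empties the trigger, $X$ reaches $\mathbf 0$ before $\mathbf F$ with probability at most $(9m^{14}+2)\epsilon$. After any other first jump, Lemma 4.3 gives the bound $2m^{14}\epsilon$. Thus $p_F\le m^{15}\epsilon$. ∎

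## Appendix D. Proof of Theorem 3.1

We return to the original time scale. Let $q(x)$ be the total rate out of $x$, so that $q(\mathbf F)=m\delta$ and $2\le q(\mathbf 0)\le3$.

*The other states are negligible.* The stationary departure rate is at most $\sum_i a_i\le3$. Hence level 1 has probability at most $3/\mu_1\le\epsilon$.

Now let $x\ne\mathbf F$ have level at least 2. Join it to $\mathbf F$ by at most $2m^{13}$ arrivals. For each step $x'\to x''$ of this path, the balance equation at $x''$ gives
$$\pi(x')\,\epsilon^{2m}\le\pi(x'')\,q(x'').$$
Here $q(x'')\le3+m/\epsilon\le\epsilon^{-2}$, and $q(x'')=m\delta$ at the last step. Therefore
$$\pi(x)\le m\delta\,\epsilon^{-(2m+2)2m^{13}}\le\epsilon^2 .$$
There are at most $(2m^{12}+1)^m\le1/\epsilon$ states, so
$$\pi(\mathbf 0)+\pi(\mathbf F)\ge1-2\epsilon.\tag{8}$$

*Leaving the empty state.* Let $p_0$ be the probability that $X$, on leaving $\mathbf 0$, reaches $\mathbf F$ before it returns. The second jump must be an arrival, so $p_0\le3/\mu_1$.

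For a lower bound, consider the following sequence of events.

1. The first jump is an arrival to checker 1. This has probability at least $1/3$.
2. The second jump is an arrival to checker 2. This has probability at least $1/(2\mu_1)$.
3. The next six jumps bring each checker to four packets. This has probability at least $4^{-6}$.

The resulting state has $\Phi=32/81$. By Lemma 4.3, $X$ then reaches $\mathbf F$ before $\mathbf 0$ with probability at least $1/2$. Hence $p_0\ge2^{-16}/\mu_1$.

*Comparing the two states.* Passages from $\mathbf 0$ to $\mathbf F$ alternate with passages from $\mathbf F$ to $\mathbf 0$. Their long run rates are therefore equal (see also [9, Chapter 2]):
$$\pi(\mathbf 0)\,q(\mathbf 0)\,p_0=\pi(\mathbf F)\,q(\mathbf F)\,p_F .$$
Since $\delta\mu_1=2^{m^2}$, we obtain
$$\frac m9\,2^{m^2}p_F\ \le\ \frac{\pi(\mathbf 0)}{\pi(\mathbf F)}\ \le\ 2^{15}m\,2^{m^2}p_F .$$
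By Lemma 4.4, the ratio is at least $2^{2m^2/3}$ if $\phi$ is satisfiable, and at most $2^{-2m^2/3}$ otherwise. Together with (8), this proves the theorem. ∎

## Appendix E. Proof of Lemma 5.1

Implied constants in this appendix depend only on the slot durations. Let $\mathcal G$ be the generator of $X$, and let $\tau_F$ be its hitting time of $\mathbf F$. Define
$$f(x)=\mathbf 1_{\{x=\mathbf 0\}}-\pi(\mathbf 0),\qquad h(x)=\mathsf E_x\int_0^{\tau_F}f(X_s)\,ds .$$
Then $\mathcal Gh=-f$ outside $\mathbf F$. The identity also holds at $\mathbf F$, since both sides have mean zero under $\pi$.

All rates of $X$ lie in $[\delta,\mu_1]$, and $\mathbf F$ can be reached from any state in at most $2m^{13}$ jumps. Hence
$$|h|\le\max_x\mathsf E_x\tau_F\le H:=\frac{2m^{13}}{\delta}\left(\frac{2m\mu_1}{\delta}\right)^{2m^{13}},$$
and $\log H$ is bounded by a polynomial in $m$.

A background node can be empty at a slot boundary only if it received no packet in the preceding slot. The states with an empty background node therefore have $\nu$-probability at most $de^{-1/\eta}\le\eta^2$, and $\hat\nu$-probability $O(\eta^2)$. With saturated background nodes, there are no such states.

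Now consider a state $(x,\mathbf 1)$, in which all background nodes are non-empty and the first $m$ nodes are in state $x$. Put $\ell=\ell_{d+n(x)}$. In the next slot, the following hold for the first $m$ nodes.

- Each non-empty node has a departure with probability $\ell\theta_{d+n(x)}$.
- Given the slot type, the arrivals are Poisson. Their unconditional mean at node $i$ is $\ell\eta a_i$.
- By (3), two or more arrivals or departures occur with probability $O(m\mu_1\eta^2)$.

The expected change of $h$ over the slot is therefore
$$\eta\,\ell\,\mathcal Gh(x)+O(m\mu_1H\eta^2).$$
The stationary expected change is zero. Dividing by $\eta$ and by the mean slot duration gives
$$\sum_x\hat\nu(x,\mathbf 1)f(x)=O(m\mu_1H\eta).$$
The left side equals $\psi-\pi(\mathbf 0)+O(\eta^2)$. A sufficiently large polynomial $P$ gives the first assertion.

The state $(\mathbf 0,\mathbf 1)$ contributes $\psi d\theta_d$ to $\Theta$. By (3), the other states $(x,\mathbf 1)$ contribute at most $2M\eta\mu_1$ in total. The remaining states contribute $O(\eta^2)$, since $n\theta_n\le1/L_{succ}$. This gives the second assertion. ∎

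## Appendix F. Proofs of Theorems 5.1 and 5.2 and Corollary 5.1

Write $\theta_k(\beta)$ for the value of $\theta_k$ when $\beta_k=\beta$. This is a rational function of $\beta$, with denominator in $[\sigma,L_{succ}]$ and Lipschitz constant $O(k^2)$ on $[0,1]$. Suppose that a target lies between its values at the endpoints of an interval. Bisection then finds a rational $\beta$ in that interval that meets the target within $\eta^2$, in polynomial time.

### F.1. Proof of Theorem 5.1

Take $d=1$ and $\eta=2^{-P'(m)}$, where $P'\ge P$ is a sufficiently large polynomial. For $1\le n\le m$,
$$\theta_{n+1}(1)=0<\eta\mu_n<\theta_{n+1}(1/2).$$
We can therefore choose $\beta_{n+1}\in[1/2,1)$ satisfying (3). Put $\beta_1=1-\eta^2$.

Since $|\log\mu_n|\le\log\mu_1$, the definition of $\theta_{n+1}$ gives
$$\log(1-\beta_{n+1})=\frac{\log\eta+O(\log\mu_1)}{n}.$$
When $\log(1/\eta)$ exceeds a sufficiently large multiple of $m^2\log\mu_1$, these numbers increase strictly with $n$ and exceed $2\log\eta$. Thus $\beta_1>\dots>\beta_M$.

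We have $\beta_1\le\theta_1L_{succ}\le1$. By Lemma 5.1, for $P'$ large,
$$\pi(\mathbf 0)-2\epsilon\ \le\ \psi\theta_1L_{succ}\ \le\ \Theta L_{succ}\ \le\ \pi(\mathbf 0)+2\epsilon.\tag{9}$$
Theorem 3.1 now gives the two bounds on the utilization.

If $\phi$ is satisfiable, then $\mathcal A\ge\Theta\ge1/(2L_{succ})$. No collision occurs in the state counted by $\psi$, so $\mathcal A-\Theta\le(1-\psi)M/\sigma$. Hence
$$\gamma=O(M2^{-m^2/2})\le2^{-M}.$$

Suppose that $\phi$ is unsatisfiable. The cell is non-empty at least half of the time, and every $\beta_n$ is at least $1/2$. Thus $\mathcal A\ge1/(4L_{succ})$, and
$$1-\gamma\le4\Theta L_{succ}=O(2^{-m^2/2})\le2^{-M}.\qquad ∎$$

### F.2. Proof of Theorem 5.2

Choose rationals $b$ and $\kappa'>0$, and an integer $n_0$, such that $[b-\kappa',b+\kappa']\subset(0,1)$ and every point of this interval is within $\kappa$ of $\beta_n^0$ for all $n\ge n_0$. For $n<n_0$, fix rational values $\beta_n\in(0,1)$ within $\kappa$ of $\beta_n^0$. None of these choices depends on $\phi$.

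Let $d\ge m$ be a sufficiently large polynomial in $m$. Put
$$\eta=(1-b)^d,\qquad \mu_0=\mu_1/\epsilon,\qquad \beta_n=b\quad(n_0\le n<d).$$
The conditions of Lemma 5.1 on $\eta$ and $d$ then hold. There are constants $c_1,c_2>0$ such that, for $d\le k\le d+m$,
$$\frac{\theta_k(b-\kappa')}{\eta}\ge2^{c_1d-c_2m}>\mu_0,\qquad
\frac{\theta_k(b+\kappa')}{\eta}\le c_2\,2^{-c_1d}<\delta .$$
We can therefore choose $\beta_d,\dots,\beta_{d+m}$ in $[b-\kappa',b+\kappa']$ so that (3) holds for all $0\le n\le m$. Lemma 5.1 gives
$$\frac{\Theta}{d\eta\mu_0}=\pi(\mathbf 0)+O(\epsilon).$$

The denominator is known to the reduction. The ratio is at least $1/2$ if $\phi$ is satisfiable, and at most $2^{1-m^2/2}$ otherwise. An approximation of $\Theta$ within a factor $2^m$ distinguishes these cases. Since $M$ is polynomial in $m$, we have $M^\alpha\le m$ for some constant $\alpha>0$. ∎

### F.3. Proof of Corollary 5.1

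We use the mean drift criterion for chains of $M/G/1$ type [1, Chapter 3]. Consider an irreducible chain on $\mathbb N\times E$, with $E$ finite, whose jumps have finite mean. Suppose that the first coordinate falls by at most one per step, and that the transitions are translation invariant while it is positive. Suppose also that the chain then followed by the second coordinate is irreducible. The whole chain is positive recurrent if and only if the mean increment of the first coordinate, under the stationary distribution of that finite chain, is negative.

Take the instance of Section F.1. Give its background node an infinite buffer and arrival rate $\rho/L_{succ}$. The criterion applies, with this node's queue length as the first coordinate. The mean increment has the sign of $\rho/L_{succ}-\bar\theta$, where $\bar\theta$ is the throughput of this node when it is saturated.

In the cell with a saturated background node, $\psi\theta_1\le\bar\theta\le\Theta$, and (9) still holds. For large $m$, Theorem 3.1 therefore gives $\bar\theta L_{succ}>\rho$ if $\phi$ is satisfiable, and $\bar\theta L_{succ}<\rho$ otherwise. The chain is positive recurrent exactly when $\phi$ is satisfiable. ∎
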